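# Harmonic Vitality Inequalities for Binary Interdiction Games: Exact Facet Conditions and Tight Gap Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Walteros introduced vitality inequalities for the set covering polytope of a binary interdiction game, and gave sufficient facet conditions with a partial converse. Like them, we assume that the leader may interdict any subset of an $n$-element ground set and that every critical structure has at least two elements. We place their inequalities in a larger family, the harmonic vitality inequalities, and compute the dimension of the face induced by each member. This yields necessary and sufficient facet conditions for both families. For nonnegative costs, the worst-case integrality gap of the new family lies between $\ln n-10$ and $\ln n+1$. The vitality inequalities leave a gap linear in $n$, even together with all inequalities of bounded pitch. We also determine which lists of indices occur in facet-defining vitality inequalities on multigraphs with nonnegative edge weights. At most one index exceeds one in shortest path interdiction, and at most one exceeds two in spanning tree interdiction. All such lists occur, apart from one excluded by the size assumption. The results are polyhedral, and we give no efficient separation algorithm.

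**Keywords:** Interdiction, Set Covering, Facets, Integrality Gap, Network Optimization.

## 1 Introduction and Motivation

In a binary interdiction game, a *leader* removes elements from a ground set, and a *follower* then selects a structure, such as a path or a spanning tree, among those left intact. The leader pays for each removal and must destroy every structure whose weight is below a target. Wei and Walteros [21] model this as a set covering problem and strengthen the model with *vitality inequalities*. To build one, they take the minimal ways of destroying the critical structures inside a set $S$, split them into parts with disjoint supports, and assign an index to each part.

Their main result [21, Theorem 5] gives two conditions that together make a vitality inequality facet-defining. They show that the first is necessary, and establish necessity of the second only when all indices coincide. For shortest paths, they leave open whether indices above two can occur in facets.

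The construction also has a weakness. A single overlap merges two parts, and the larger index is then lost. We show that disjointness is not needed and that dropping it gives a much stronger family. Our contributions follow; the standing assumptions are stated in Section 3.

1. We define *harmonic vitality inequalities* and give an exact formula for the dimension of their faces (Theorem 1). In particular, the two conditions of [21] are necessary and sufficient for arbitrary indices, once the elements with coefficient zero are dropped from $S$ (Corollary 1).

2. We determine the worst-case integrality gap of the new family, for nonnegative costs, up to an additive constant: it is $\ln n+O(1)$. The vitality inequalities leave a linear gap, even with all rank inequalities and all inequalities of bounded pitch added (Theorem 2). The new family contains facets that no vitality inequality provides (Examples 2 and 3).

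3. For shortest path and spanning tree interdiction with nonnegative weights, we replace the first facet condition by a combinatorial one on all parts but one (Theorem 3). We deduce the complete list of index patterns of facets on multigraphs (Corollary 2). This answers the question left open in [21] and corrects Proposition 6 there.

Section 2 reviews earlier work, and Section 3 sets up the formulation. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2 Background and Previous Work

### 2.1 Interdiction Games

Covering constraints were used for shortest path interdiction by Israeli and Wood [12]. For spanning tree interdiction, they were strengthened by cactus inequalities [23], which the vitality inequalities generalize. Later work [22] studies supervalid inequalities, which may cut off feasible strategies; we consider only valid ones. Statements and numbering quoted from [21] refer to its 2021 preprint.

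### 2.2 Facets of the Set Covering Polytope

Cornuéjols and Sassano [9] study facets with 0/1 coefficients, called *rank* facets. Balas and Ng [2] treat coefficients in $\{0,1,2\}$, and Sánchez-García et al. [18] treat coefficients in $\{0,1,2,3\}$. Nobili and Sassano [15] give further facets and lifting procedures. Lamothe et al. [13] characterize facets through tilting vectors. Our treatment of zero coefficients in Theorem 1 is the standard one from this literature.

An inequality $\alpha^T\mathbf x\ge\beta$ with $\alpha\ge0$ and $\beta>0$ has *pitch* at most $k$ if its $k$ smallest positive coefficients sum to at least $\beta$ [3]. The families of [2, 18] have pitch at most three.

Several of our tools are borrowed. Validity of the new inequalities is an instance of Balas's disjunctive principle [1]. The harmonic-sum argument for the upper bound in Theorem 2 is familiar from the analysis of the greedy algorithm [4]. Theorem 3 uses results of Hoffman [11] and Lucas [14], and known properties of minimum cuts [6, 7, 8].

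## 3 Mathematical Formulation

Let $\Delta$ be a ground set with $n$ elements, and let $\hat\Omega\subseteq2^\Delta$ be the nonempty family of *critical structures*. As in the facial analysis of [21], we assume that every critical structure has at least two elements and that the leader may choose any $U\subseteq\Delta$. The strategy $U$ is *feasible* if it meets every critical structure. The convex hull $\mathscr P$ of the indicator vectors $\chi^U$ of the feasible strategies is then full dimensional.

We write $x(A)=\sum_{a\in A}x_a$. The minimal members of a family are denoted by $m(\cdot)$, and $\uparrow\hat\Omega$ is the family of sets that contain a critical structure.

In *shortest path interdiction* and *spanning tree interdiction*, $\Delta$ is the edge set of a graph with weights $w\ge0$. The structures are the $(s,t)$-paths or the spanning trees, and a structure $T$ is critical if $w(T)<r$. Parallel edges are allowed, and for paths the graph may be directed or undirected.

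**Definition 1 (Vitality Inequality [21]).** Let $S\in\,\uparrow\hat\Omega$. A *vital component* of $S$ is a subset of $S$ that meets every critical structure contained in $S$. Let $\mathcal V_S$ be the family of vital components. Let $\{\mathcal V_i\}_{i\in I}$ be the finest partition of $m(\mathcal V_S)$ into *parts* whose unions $E_i=\bigcup\mathcal V_i$ are pairwise disjoint. The *index* $\gamma_i$ is the least size of a member of $\mathcal V_i$. The *vitality inequality* of $S$ is
$$\sum_{i\in I}\frac{x(E_i)}{\gamma_i}\ge1.\tag{1}$$

A set $B\subseteq S$ is vital exactly when $B\cup(\Delta\setminus S)$ is feasible. The two conditions of [21, Theorem 5] are the following.

- **(C1)** For each $i$, the indicator vectors of the members of $\mathcal V_i$ of size $\gamma_i$ span $\mathbb R^{E_i}$.
- **(C2)** For each $a\in\Delta\setminus S$, there are $i\in I$ and $B\in\mathcal V_i$ with $|B|=\gamma_i$ and $(S\setminus B)\cup\{a\}\notin\,\uparrow\hat\Omega$.

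In (C1), linear and affine independence agree, because the vectors lie on the hyperplane $x(E_i)=\gamma_i$. We call the codimension $\theta_i$ of their span in $\mathbb R^{E_i}$ the *defect* of part $i$.

A *clutter* is a family in which no member contains another. Its *blocker* $b(\mathcal C)$ consists of the minimal sets meeting every member. One has $b(b(\mathcal C))=\mathcal C$ [10], and hence $\mathcal C$ and $b(\mathcal C)$ have the same union. If $\mathcal C_S$ denotes the minimal critical structures contained in $S$, then $m(\mathcal V_S)=b(\mathcal C_S)$.

We call $S$ *reduced* if $S=\bigcup\mathcal C_S$, or equivalently $S=\bigcup_iE_i$. Replacing $S$ by $\bigcup\mathcal C_S$ changes neither the parts nor (1). Thus every vitality inequality comes from a reduced set.

**Lemma 1.** *Let $\mathcal C_i=b(\mathcal V_i)$. The members of $\mathcal C_S$ are exactly the unions $\bigcup_{i\in I}T_i$ with $T_i\in\mathcal C_i$.*

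*Proof.* We have $\mathcal C_S=b(\bigcup_i\mathcal V_i)$. The sets $E_i$ are disjoint, so a minimal set meeting all members of all parts is a union of such minimal sets, one for each part. □

## 4 Polyhedral Analysis

### 4.1 Harmonic Vitality Inequalities

**Definition 2 (Harmonic Vitality Inequality).** Let $S\subseteq\Delta$, and give each $a\in S$ a positive integer *level* $\ell(a)$. A *core* is a nonempty set $K\subseteq S$ with $\ell(a)\le|K|$ for all $a\in K$. The pair $(S,\ell)$ is *admissible* if every vital component of $S$ contains a core, or equivalently if every feasible strategy does. Its *harmonic vitality inequality* is
$$\sum_{a\in S}\frac{x_a}{\ell(a)}\ge1.\tag{2}$$

Admissible pairs can be built from the same data as (1). Choose a nonempty subset of each minimal vital component of a set in $\uparrow\hat\Omega$. Let $S$ be the union of the chosen subsets, and let $\ell(a)$ be the least size of a chosen subset containing $a$. Every chosen subset is then a core. Choosing the whole component each time gives an inequality at least as strong as (1).

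**Proposition 1.** *Inequality (2) is valid for $\mathscr P$ whenever $(S,\ell)$ is admissible. Up to scaling, the family includes all vitality inequalities, all valid rank inequalities with positive integer right-hand side, and all valid inequalities with coefficients in $\{0,1,2\}$ and right-hand side 2.*

*Proof.* If a feasible strategy $U$ contains the core $K$, then
$$\sum_{a\in U\cap S}\frac1{\ell(a)}\ge\sum_{a\in K}\frac1{\ell(a)}\ge1.\tag{3}$$
For (1), take $S$ reduced and $\ell=\gamma_i$ on $E_i$. Each minimal vital component is then a core. For $x(S)\ge\beta$, take $\ell=\beta$. For the last class, give level 1 to the elements with coefficient 2, and level 2 to those with coefficient 1. □

### 4.2 Facial Analysis

Fix an admissible pair $(S,\ell)$. Let $L_j$ be the set of elements of level $j$, and let $\mathcal T_j$ be the family of vital components of $S$ that have size $j$ and lie in $L_j$. Let $\rho_j$ be the rank of their indicator vectors. Put $\mathcal T=\bigcup_j\mathcal T_j$ and
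$$N=\{a\in\Delta\setminus S\mid(S\setminus B)\cup\{a\}\notin\,\uparrow\hat\Omega\text{ for some }B\in\mathcal T\}.$$

**Theorem 1.** *The face of $\mathscr P$ induced by (2) has dimension $\sum_j\rho_j+|N|-1$. In particular, (2) is facet-defining if and only if both of the following hold:*

1. *$\rho_j=|L_j|$ for every level $j$;*
2. *$N=\Delta\setminus S$.*

*Proof.* Equality holds throughout (3) exactly when $U\cap S=K$ and all elements of $K$ have level $|K|$. So a feasible strategy $U$ is tight if and only if $U\cap S\in\mathcal T$. If $\mathcal T$ is empty, then so is the face, and the formula gives $-1$.

Otherwise, let $W$ be the linear span of the tight indicator vectors. The hyperplane of (2) misses the origin, so the face has dimension $\dim W-1$.

Write $R=\Delta\setminus S$. For every $B\in\mathcal T$, the strategy $B\cup R$ is feasible and tight. It remains feasible after deleting $a\in R$ exactly when $(S\setminus B)\cup\{a\}\notin\,\uparrow\hat\Omega$. Consequently $\chi^{\{a\}}\in W$ for every $a\in N$.

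Supersets of feasible strategies are feasible, so every tight strategy contains $R\setminus N$. Hence every $y\in W$ satisfies
$$y_a=\sum_{a'\in S}y_{a'}/\ell(a')\qquad\text{for all }a\in R\setminus N.$$
The projection of $W$ onto the coordinates in $S\cup N$ is therefore injective. Its image is the direct sum of $\mathbb R^N$ and the spans of the families $\mathcal T_j$, which have disjoint supports. Thus $\dim W=\sum_j\rho_j+|N|$. This equals $n$ exactly under conditions 1 and 2. □

**Corollary 1.** *Let $S$ be reduced. The face induced by (1) has dimension $n-1-\sum_i\theta_i-q$, where $q$ is the number of elements for which (C2) fails. Hence (1) is facet-defining if and only if (C1) and (C2) hold.*

*Proof.* Take $\ell=\gamma_i$ on $E_i$. A member of $\mathcal T_j$ contains a minimal vital component from a part of index $j$, and equals it by cardinality. So $\mathcal T_j$ consists of the smallest members of the parts of index $j$. This gives $\sum_j\rho_j=|S|-\sum_i\theta_i$ and $|N|=n-|S|-q$. □

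Reducedness cannot be omitted, even when all indices agree. For $\hat\Omega=\{\{1,2\},\{3,4\}\}$ and $S=\{1,2,3\}$, inequality (1) is the facet $x_1+x_2\ge1$, but (C2) fails for $a=4$.

### 4.3 Examples

A *bundle chain* is an $(s,t)$-path in which each edge is replaced by a bundle of parallel edges. Its $(s,t)$-paths are its spanning trees, so it is an instance of both network problems.

**Example 1 (Every Index Occurs).** Let $\gamma\ge2$. Take three bundles, each with edge weights $1,\dots,\gamma$, and let $r=\gamma+3$. For a strategy $U$, let $p_j$ be the largest number such that $U$ contains the $p_j$ lightest edges of bundle $j$. Then $U$ is feasible exactly when $p_1+p_2+p_3\ge\gamma$.

So the minimal vital components of $\Delta$ consist of the $p_j$ lightest edges of each bundle $j$, with $p_1+p_2+p_3=\gamma$. They cover $\Delta$ and form a single part of index $\gamma$.

Suppose $y$ is orthogonal to all of them, and let $y_{jp}$ be its entry on the edge of weight $p$ in bundle $j$. Comparing the triples $(p,0,\gamma-p)$ and $(p-1,1,\gamma-p)$ gives $y_{1p}=y_{21}$. By symmetry, $y_{jp}=y_{j'1}$ whenever $j\ne j'$. Thus $y$ is constant, and therefore zero. By Corollary 1, $x(\Delta)\ge\gamma$ is a facet.

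For paths, subdividing every edge gives a simple graph with the same property. An orthogonal vector must agree on the two halves of each edge, and the argument above then applies. The case $\gamma=2$ contradicts [21, Proposition 6], which asserts that a part of index two prevents a facet when no index exceeds two. ■

**Example 2 (A New Facet for Paths and Trees).** Take three bundles with weights $6,9$ and three with weights $6,8,10$, and let $r=42$. Give level 2 to the edges of the first group and level 3 to those of the second. Let $P$ and $Q$ be the sums of the numbers $p_j$ over the two groups.

A strategy is feasible exactly when $3P+2Q\ge6$. This means $P\ge2$, or $Q\ge3$, or $(P,Q)=(1,2)$, and in each case the strategy contains a core. By Example 1, $\mathcal T_2$ and $\mathcal T_3$ have full rank. Theorem 1 shows that
$$3x(L_2)+2x(L_3)\ge6$$
is a facet. The components of type $(1,2)$ merge the two groups into one part, so the only vitality inequality with support $\Delta$ is $x(\Delta)\ge2$. ■

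**Example 3 (A Facet That Is Stronger by a Linear Factor).** Let $M\ge3$ and $\Delta=A\cup D$, where $A$ consists of $M$ disjoint triples and $D$ has $2M$ further elements. Declare a strategy feasible if it contains two elements of one triple or has at least $M$ elements. The critical structures are the blocker of the minimal feasible strategies.

Level 2 on $A$ and level $M$ on $D$ are admissible. The pairs within triples span $\mathbb R^A$, and the $M$-subsets of $D$ span $\mathbb R^D$. Hence $x(A)/2+x(D)/M\ge1$ is a facet.

Let $\bar{\mathbf x}$ equal $2/(M+1)$ on $D$ and zero on $A$. The left-hand side of the facet at $\bar{\mathbf x}$ is less than $20/n$. Yet $\bar{\mathbf x}$ satisfies every vitality inequality.

To see this, let $S\in\,\uparrow\hat\Omega$. The set $\Delta\setminus S$ is infeasible, so $k=M-|\Delta\setminus S|\ge1$ and $|D\cap S|\ge M+1$. It suffices to show that each element of $D\cap S$ lies in a part of index at most two. The $k$-subsets of $D\cap S$ are minimal vital components, which settles $k\le2$. For $k\ge3$, some triple lies in $S$. Its pairs are minimal vital components, and so is any one of its elements together with $k-1$ elements of $D\cap S$. ■

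### 4.4 Strength of the Inequalities

For costs $\mathbf c\ge0$, let $z^*$ be the least cost of a feasible strategy. Let $z_H$ be the minimum of $\mathbf c^T\mathbf x$ over the points of $[0,1]^\Delta$ that satisfy all harmonic vitality inequalities. Write $H_n=\sum_{j=1}^n1/j\le\ln n+1$.

**Theorem 2.**

1. *For every game and every $\mathbf c\ge0$, we have $z^*\le H_nz_H$. A single harmonic vitality inequality, together with $\mathbf x\ge0$, gives this bound.*
2. *For every $n\ge e^{11}$, some bundle chain with at most $n$ edges has $z^*\ge(\ln n-10)z_H$ and $z^*>0$.*
3. *Let $2\le k\le M$. There is a bundle chain with $n=4M$ edges on which $z_H=z^*$, while all vitality inequalities, valid rank inequalities and valid inequalities of pitch at most $k$ together leave a gap larger than $n/(8k)$.*

For smaller $n$, the ratio in statement 2 is below one and the bound is trivial.

*Proof.* **Statement 1.** Assume $z^*>0$, and put
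$$S=\{a\mid c_a>0\},\qquad\ell(a)=\left\lceil\frac{z^*}{H_nc_a}\right\rceil.$$
Let $U$ be feasible. For some $j$, its $j$th most expensive element costs at least $z^*/(jH_n)$, since otherwise $c(U)<z^*$. The $j$ most expensive elements of $U$ then have level at most $j$ and form a core. So $(S,\ell)$ is admissible. Since $c_a\ge z^*/(H_n\ell(a))$ on $S$, inequality (2) and $\mathbf x\ge0$ imply $\mathbf c^T\mathbf x\ge z^*/H_n$.

**Statement 2.** Let $J=\lfloor n/6\rfloor$, so that $H_J\ge\ln(n/6)>9$. For $j=1,\dots,J$, create $\mu_j=\lceil\sqrt{J/j}\rceil$ bundles of *class* $j$. Each has two edges:

- a *light* edge of weight 1 and cost $1/j$;
- a *heavy* edge of weight $1+1/j$ and cost $H_J$.

There are $p=\sum_j\mu_j\le3J$ bundles, hence at most $n$ edges. Set $r=p+H_J$. A set $U$ of light edges is feasible exactly when $c(U)\ge H_J$, and so $z^*\ge H_J$.

Give each light edge of class $j$ the mass $\nu_a=1/\mu_j$. Each class then has total mass one. We claim that every admissible pair satisfies
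$$A:=\sum_{a\in S,\ a\text{ light}}\frac{\nu_a}{\ell(a)}\ge H_J-8.\tag{4}$$
Given (4), the point equal to $\nu_a/(H_J-8)$ on light edges and zero on heavy edges lies in $[0,1]^\Delta$ and satisfies all inequalities (2). It costs $H_J/(H_J-8)$. Hence $z^*\ge(H_J-8)z_H\ge(\ln n-10)z_H$.

To prove (4), put $\ell(a)=\infty$ outside $S$. Let $m_k$ be the total mass of the light edges of level at most $k$. Then
$$A=\sum_{k\ge1}\frac{m_k}{k(k+1)}.$$

We build a strategy $U$ in steps $k=1,\dots,J$. At step $k$, consider the light edges of level greater than $k$ that have not yet been picked. Pick one from the lowest possible class, and call that class $j_k$. If there is no such edge, pick nothing and set $j_k=J+1$.

Any $k$-element subset of $U$ contains an edge picked at step $k$ or later, and its level exceeds $k$. So $U$ contains no core and is infeasible. The steps with no pick contribute less than one to $\sum_k1/j_k$, and therefore
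$$H_J>c(U)\ge\sum_{k=1}^J\frac1{j_k}-1.\tag{5}$$

Every light edge in a class below $j_k$ either has level at most $k$ or was picked before step $k$. These edges have total mass $j_k-1$, and each has mass at most $\sqrt{j_k/J}$. Hence
$$m_k\ge j_k-1-k\sqrt{j_k/J}.$$

Put $t_k=j_k/k$ and $\eta_k=\sqrt{k/J}\le1$. Combine the last bound with (5), using $1/j_k\ge1/((k+1)t_k)$ and $\sum_k1/(k(k+1))\le1$. This gives
$$c(U)+A\ge\sum_{k=1}^J\frac{1/t_k+t_k-\eta_k\sqrt{t_k}}{k+1}-2.$$
Since $\sqrt t\le t+1/t$ and $t+1/t\ge2$ for $t>0$, each numerator is at least $2-2\eta_k$. Moreover,
$$\sum_{k=1}^J\frac1{k+1}\ge H_J-1,\qquad\sum_{k=1}^J\frac{\eta_k}{k+1}\le\frac1{\sqrt J}\sum_{k=1}^J\frac1{\sqrt k}\le2.$$
Thus $c(U)+A\ge2H_J-8$. Together with $c(U)<H_J$, this proves (4).

**Statement 3.** Take $2M$ bundles, each with a light edge of weight 1 and cost 1 and a heavy edge of weight 2 and cost $M$. Let $r=3M$. A feasible strategy contains a heavy edge or at least $M$ light edges, and $z^*=M$. Level 1 on heavy edges and level $M$ on light edges are therefore admissible. The resulting inequality is $\mathbf c^T\mathbf x\ge M$, so $z_H=z^*$.

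Let $\bar{\mathbf x}$ equal $k/(M+1)$ on light edges and zero on heavy edges. Its cost is less than $2k$. It suffices to show that $\bar{\mathbf x}$ satisfies all the listed inequalities, since $M/(2k)=n/(8k)$.

Consider a valid inequality $\alpha^T\mathbf x\ge\beta$ with $\alpha\ge0$ and $\beta>0$. Its support contains a critical path $T$, since otherwise the complement of the support would be feasible. The path $T$ has at least $M+1$ light edges. If the pitch is at most $k$, their coefficients average at least $\beta/k$, so $\bar{\mathbf x}$ satisfies the inequality.

For the vitality inequality of $S$, take a critical path $T\subseteq S$ and a light edge $a\in T$. The intersection of $S$ with the bundle of $a$ is vital. Each of its vital subsets meets $T$ and so contains $a$. Thus $a$ lies in a part of index at most two, and its coefficient is at least $1/2$. As $k\ge2$, the point $\bar{\mathbf x}$ satisfies (1).

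Finally, a valid rank inequality $x(S)\ge\beta>0$ has $\beta\le\min_i\gamma_i$, so it follows from (1) and $\mathbf x\ge0$. □

### 4.5 Shortest Paths and Spanning Trees

In the two network problems, all parts draw on the same slack below the target $r$. We show that this forces all parts but one to behave like ordinary cut problems.

Fix a reduced set $S$. All critical paths and trees are minimal, so $\mathcal C_S$ contains every critical structure in $S$. Let $w_0$ be the least weight of a structure in $S$. Define the *spread* of part $i$ as
$$\delta_i=\max_{T\in\mathcal C_i}w(T)-\min_{T\in\mathcal C_i}w(T),$$
and let $i^*$ be a part of largest spread. For $i\ne i^*$, let $Z_i$ be the union of one lightest member of each $\mathcal C_j$ with $j\ne i$.

**Lemma 2.** *Let $i\ne i^*$. For each $T\in\mathcal C_i$, the set $T\cup Z_i$ is a structure of weight at most $w_0+\delta_i$. Every structure $R\subseteq S$ of weight at most $w_0+2\delta_i$ satisfies $R\cap E_i\in\mathcal C_i$.*

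*Proof.* By Lemma 1, $w_0$ is the sum of the least weights in the families $\mathcal C_j$, which gives the first claim. The heaviest member of $\mathcal C_S$ has weight $w_0+\sum_j\delta_j<r$. Since $2\delta_i\le\delta_i+\delta_{i^*}$, the structure $R$ is critical, and Lemma 1 applies to it. □

We need three known results. The first is the unit-capacity case of the abstract max-flow min-cut theorem.

**Lemma 3 (Hoffman [11]).** *Let $\mathcal C$ be a family of nonempty subsets of a finite set, each with its own linear order. Suppose that for all $T,T'\in\mathcal C$ and $e\in T\cap T'$, some member of $\mathcal C$ is contained in*
$$\{a\in T\mid a\le_Te\}\cup\{a\in T'\mid a\ge_{T'}e\}.$$
*Then the largest number of pairwise disjoint members equals the least size of a set meeting all members.*

We include short proofs of the other two in the form we use.

**Lemma 4 (Lucas [14]).** *Let $\mathsf M$ be a binary matroid and $\mathsf N$ a connected matroid on the same ground set. If every basis of $\mathsf N$ is a basis of $\mathsf M$, then $\mathsf N=\mathsf M$.*

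*Proof.* Fix a basis $T$ of $\mathsf N$. The *fundamental graph* of a matroid at $T$ joins $f\in T$ to $e\notin T$ when $T-f+e$ is a basis. We use three standard facts [16, 19]:

- The fundamental graph of a connected matroid is connected.
- If $X$ induces a subgraph with a unique perfect matching, then $T\triangle X$ is a basis.
- In a binary matroid, $T\triangle X$ is a basis exactly when the number of perfect matchings of that subgraph is odd. This is the determinant criterion over $GF(2)$.

The graph $F_{\mathsf N}$ is a connected spanning subgraph of $F_{\mathsf M}$. If they differ, choose an edge of $F_{\mathsf M}$ outside $F_{\mathsf N}$ whose ends are closest in $F_{\mathsf N}$. Let $X$ be the vertex set of a shortest path in $F_{\mathsf N}$ between these ends.

By this choice, $X$ induces a path with an even number of vertices in $F_{\mathsf N}$, and a chordless cycle in $F_{\mathsf M}$. These have one and two perfect matchings, respectively. So $T\triangle X$ is a basis of $\mathsf N$ but not of $\mathsf M$, a contradiction.

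Hence the bases of $\mathsf N$ are closed under single exchanges in $\mathsf M$. Such exchanges connect all bases of $\mathsf M$. □

**Lemma 5 (see [6, 7, 8]).** *If a graph with $p\ge2$ vertices and edge set $E$ has edge connectivity $\gamma\ge3$, then the indicator vectors of its minimum cuts do not span $\mathbb R^E$.*

*Proof.* Fix a vertex $v$. By uncrossing [8], there is a laminar family $\mathcal L$ of nonempty vertex sets avoiding $v$ whose cuts are minimum and span all minimum cuts. Laminarity gives $|\mathcal L|\le2p-3$, while $|E|\ge\gamma p/2$. This settles $\gamma\ge4$.

Let $\gamma=3$, and view $\mathcal L$ as a forest under inclusion. At most $p-1$ members have a vertex that lies in none of their children, and these include all leaves. Every other member is the disjoint union of its children. It has at least three children, because a disjoint union of two sets with odd cuts has an even cut. The number of such members is at most half the number of leaves. Thus $|\mathcal L|\le3(p-1)/2<|E|$. □

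**Theorem 3.** *Let the edge weights be nonnegative, let $S$ be reduced, and let $i\ne i^*$.*

1. *In shortest path interdiction, $\theta_i\ge\gamma_i-1$. Moreover, $\theta_i=0$ if and only if $\gamma_i=1$.*
2. *In spanning tree interdiction, let $G_i$ be obtained from the spanning subgraph with edges $E_i\cup Z_i$ by contracting $Z_i$. Then $\mathcal C_i$ consists of all spanning trees of $G_i$. Moreover, $\theta_i=0$ if and only if either $\gamma_i=1$, or $\gamma_i=2$ and every edge of $G_i$ lies in at least two cuts of size two.*

*Proof.* A minimal vital component of size one is disjoint from all the others. So a part of index one consists of a single singleton and has defect zero.

**Statement 1.** Order each $T\in\mathcal C_i$ along the path $T\cup Z_i$. Let $T,T'\in\mathcal C_i$ and $e\in T\cap T'$, and put $P=T\cup Z_i$ and $Q=T'\cup Z_i$. Let $v$ be the end of $e$ that $P$ reaches first. It also lies on $Q$.

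The walks $P[s,v]Q[v,t]$ and $Q[s,v]P[v,t]$ have total weight at most $2w_0+2\delta_i$. The second contains an $(s,t)$-path in $S$, so it weighs at least $w_0$. The first therefore contains an $(s,t)$-path $R$ of weight at most $w_0+2\delta_i$. By Lemma 2, $R\cap E_i\in\mathcal C_i$.

The edges of $P[s,v]$ precede $e$ on $P$. Each edge of $Q[v,t]$ equals $e$ or follows it on $Q$, in whichever direction $Q$ traverses $e$. Thus the hypothesis of Lemma 3 holds. Since $b(\mathcal C_i)=\mathcal V_i$, the family $\mathcal C_i$ has pairwise disjoint members $T_1,\dots,T_{\gamma_i}$.

A member of $\mathcal V_i$ of size $\gamma_i$ meets each $T_k$ exactly once. Its indicator vector is then orthogonal to the $\gamma_i-1$ independent vectors $\chi^{T_1}-\chi^{T_k}$, $k\ge2$. Hence $\theta_i\ge\gamma_i-1$.

**Statement 2.** The members of $\mathcal C_i$ are spanning trees of $G_i$. Let $T,T'\in\mathcal C_i$ and $e\in T\setminus T'$. By symmetric exchange [19], there is $f\in T'\setminus T$ such that $T-e+f$ and $T'-f+e$ are both spanning trees of $G_i$.

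Adding $Z_i$ to each gives two spanning trees in $S$ of total weight at most $2w_0+2\delta_i$. Each weighs at least $w_0$, and hence at most $w_0+2\delta_i$. Lemma 2 yields $T-e+f\in\mathcal C_i$. So $\mathcal C_i$ is the family of bases of a matroid $\mathsf N$ on $E_i$.

The cocircuits of $\mathsf N$ are $b(\mathcal C_i)=\mathcal V_i$. They cover $E_i$ and admit no further disjoint partition, so $\mathsf N$ is connected. By Lemma 4, $\mathsf N$ is the graphic matroid of $G_i$. Consequently $\gamma_i$ is the edge connectivity of $G_i$, and the smallest members of $\mathcal V_i$ are its minimum cuts. Lemma 5 gives $\theta_i>0$ when $\gamma_i\ge3$.

Let $\gamma_i=2$. If $\{e,f\}$ and $\{e,g\}$ are distinct cuts, then their symmetric difference $\{f,g\}$ is a cut. The cuts of size two therefore form a disjoint union of complete graphs on $E_i$, possibly including isolated points. The edge indicator vectors of a complete graph span the space of its vertices exactly when it has at least three vertices. This is the stated condition. □

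We call the multiset $\{\gamma_i\}_{i\in I}$ the *index list* of (1). The list consisting of a single 1 would require a critical structure with one element, so it is excluded by our assumptions.

**Corollary 2.** *Consider a nonempty finite list of positive integers other than a single 1. It is the index list of a facet-defining vitality inequality, on some multigraph with nonnegative weights,*

1. *for shortest path interdiction, if and only if at most one entry exceeds one;*
2. *for spanning tree interdiction, if and only if at most one entry exceeds two.*

*Proof.* Necessity follows from Corollary 1 and Theorem 3.

For sufficiency, a list of ones is realized by a graph that is a single critical path. Otherwise, start from Example 1 with $\gamma$ equal to the largest entry. For each entry 1, append an edge of weight 1 in series and increase $r$ by 1. For spanning trees, attach a triangle with unit weights at a vertex for each remaining entry 2, and increase $r$ by 2.

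Each appended edge is a part of index one. Each triangle is a part of index two whose three pairs are linearly independent. With $S=\Delta$, condition (C1) holds and (C2) is vacuous. □

In particular, a facet-defining vitality inequality has at most two distinct positive coefficients for shortest paths, and at most three for spanning trees.

### 4.6 Further Discussion

For general games, (C1) cannot be replaced by a condition with short certificates for either answer, unless NP = coNP. Recognizing facets of the clique polytope is $D^p$-complete when the inequality is given [17]. Here only $S$ is given, and the problem is hard for $\Theta_2^p$, the class of problems solvable in polynomial time with parallel queries to NP. The embedding into circulant graphs used below follows an idea of Codenotti et al. [5].

**Proposition 2.** *Deciding whether the vitality inequality of $\Delta$ is facet-defining is $\Theta_2^p$-hard, even when the critical structures are explicitly listed pairs.*

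*Proof.* Deciding whether two graphs $G_1,G_2$ have the same clique number is $\Theta_2^p$-hard [20]. We may assume that both have vertex set $\{1,\dots,k\}$.

Put $C=3k^3+1$ and $a_i=i+Ci^2+C^2i^3$. A sum of three of these numbers determines the first three power sums of their subscripts, and hence the multiset of subscripts. Take a prime $p$ with $3a_k<p\le6a_k$. For $h=1,2$, let $\Gamma_h$ be the graph on $\mathbb Z_p$ in which two residues are adjacent if their difference is $a_i-a_j$ for adjacent vertices $i,j$ of $G_h$.

The graphs $G_h$ and $\Gamma_h$ have the same clique number. Every clique of $G_h$ maps to one of $\Gamma_h$. Conversely, translate a clique of $\Gamma_h$ so that it contains 0, and write its other elements as $a_i-a_j$. If two of them, given by $(i,j)$ and $(i',j')$, differ by $a_u-a_v$, then $\{i,j',v\}=\{j,i',u\}$ as multisets. Since $i\ne j$, $j'\ne i'$ and $v\ne u$, there are two cases: $i=i'$ with $j,j'$ adjacent, or $j=j'$ with $i,i'$ adjacent. Distinct pairs that agree pairwise in a coordinate all agree in the same coordinate. Their entries thus form a clique of $G_h$ of the same size as the original clique.

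The translates of a maximum clique $K$ of $\Gamma_h$ span $\mathbb R^p$. Indeed, the eigenvalues of their circulant matrix are the sums $\sum_{u\in K}\zeta^u$ with $\zeta^p=1$. These are nonzero because $0<|K|<p$ and $1+X+\dots+X^{p-1}$ is irreducible over $\mathbb Q$.

Let $\Delta$ be the vertex set of the disjoint union $\Gamma$ of $\Gamma_1$ and $\Gamma_2$, and declare its nonadjacent pairs critical. Then $\Delta$ is reduced, and its minimal vital components are the complements of the maximal cliques of $\Gamma$. Each contains more than half of $\Delta$, so they form one part.

Complementation preserves affine dimension. Hence (C1) holds exactly when the maximum cliques of $\Gamma$ span $\mathbb R^\Delta$, that is, when $\Gamma_1$ and $\Gamma_2$ have the same clique number. Corollary 1 completes the reduction. □

Theorem 2 measures the strength of the new family and does not provide an algorithm. The levels in its first statement depend on $z^*$, and checking that a proposed pair is admissible is itself an interdiction problem.

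## 5 Conclusion

We extended the vitality inequalities to a family that needs no disjoint decomposition, and determined the dimension of every face it induces. The extension reduces the worst-case integrality gap from linear in $n$ to $\ln n+O(1)$, and the logarithmic bound is tight up to an additive constant. For shortest path and spanning tree interdiction, we determined all index lists of facet-defining vitality inequalities.

Two questions remain open. One is whether useful subfamilies of harmonic vitality inequalities can be separated efficiently in network problems. The other is the complexity of testing (C1) on the one part that Theorem 3 leaves unrestricted.
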